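# Dimension-free accuracy of the bootstrap test for circular symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Henze, Lafaye de Micheaux and Meintanis proved that their test statistic for circular symmetry and its bootstrap version have the same limit law under the null hypothesis. We replace this limit theorem by inequalities for every sample size, dimension, weight function and underlying distribution. On the square root scale, the upper $\alpha$-quantiles of both statistics differ from Gaussian ones by at most a multiple of $n^{-1/2}\log(e/\alpha)$, and this order is optimal. We also show that bootstrap tail probabilities have vanishing relative error down to levels $\exp(-o(\sqrt n))$. The main tool is a quantile inequality for norms of sums in Hilbert space that needs no condition on the covariance operator.

## 1 Introduction

Consider independent copies $Z_1,\dots,Z_n$ of a random vector $Z$ in $\mathbb C^d$, and let $\Theta=[-\pi,\pi)$. The hypothesis of circular symmetry is
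$$H_0:\quad e^{\mathrm i\vartheta}Z \text{ has the same law as } Z \text{ for all }\vartheta\in\Theta .$$
Henze, Lafaye de Micheaux and Meintanis [12] test it by a weighted $L^2$-distance between the empirical characteristic functions of the sample and of its rotations. Fix a weight $w:[0,\infty)\to(0,\infty)$ with
$$b^2:=16\pi\int_{\mathbb C^d}w(\|\zeta\|)\,d\zeta<\infty ,$$
and let $\mathbb H=L^2(\mathbb C^d\times\Theta,\,w(\|\zeta\|)d\zeta\,d\vartheta)$. With $\mathrm{cs}=\cos+\sin$, define $\ell(z)\in\mathbb H$ by
$$\ell(z)(\zeta,\vartheta)=\mathrm{cs}(\mathrm{Re}\,\zeta^{\rm H}z)-\mathrm{cs}(\mathrm{Re}\,\zeta^{\rm H}e^{\mathrm i\vartheta}z).$$
Then $\|\ell(z)\|\le b$. The statistic of [12] and its bootstrap version are
$$T_n=\frac1n\Big\|\sum_{j=1}^n\ell(Z_j)\Big\|^2,\qquad T_n^*=\frac1n\Big\|\sum_{j=1}^n\ell(e^{\mathrm i\Phi_j}Z_j)\Big\|^2,$$
where $\Phi,\Phi_1,\Phi_2,\dots$ are independent, uniform on $\Theta$, and independent of the data. Let $V$ be the centred Gaussian element of $\mathbb H$ with the covariance operator of $\ell(e^{\mathrm i\Phi}Z)$. The main result of [12] (Corollary 4.3 and Theorem 4.4) concerns fixed $d$ and $w$ and a fixed law satisfying $H_0$. It shows that $T_n$, and almost surely also $T_n^*$ given the data, converge in distribution to $\|V\|^2$.

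Chiu and Bloem-Reddy [4] showed that resampling by random group elements gives exact $p$-values. This settles the level of the test, but it does not locate the critical values or determine the power. For those questions one has the normal approximation on balls in Hilbert space; see [16] for the classical theory and [3, 7, 14] for dimension-free bounds. These results control absolute errors of probabilities and involve the spectrum of the covariance operator. Relative errors were studied by Osipov [15] and Yurinskii [19] for a fixed law in Hilbert space. Fang, Liu and Shao [8] obtained them in $\mathbb R^d$, with constants depending on $d$ and on a determinant. For a fixed law and level their rate is faster than $n^{-1/2}$, but it is not uniform in the sense sought here.

Our approach is to compare quantiles. Let $q_\alpha(X)=\inf\{y:\mathbb P(X>y)\le\alpha\}$, and let $q^*_\alpha,\mathbb P^*,\mathbb E^*$ refer to the law given the data. Under $H_0$ we prove that, for all $n,d,w$ and all $\alpha\le1/2$,
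$$\big|q_\alpha(\sqrt{T_n})-q_\alpha(\|V\|)\big|\le K\frac{b\log(e/\alpha)}{\sqrt n},\qquad
\big|q^*_\alpha(\sqrt{T^*_n})-q_\alpha(\|V\|)\big|\le K_n\frac{b\log(e/\alpha)}{\sqrt n}.$$
Here $K$ is an absolute constant, and $K_n$ is a random variable, not depending on $\alpha$, with $\mathbb E\exp(K_n^2/K^2)\le2$. Theorem 4.2 gives these bounds in a form that also covers every alternative. Theorem 4.3 compares the two statistics directly. For a fixed null law other than the point mass at $0$, it yields
$$\frac{\mathbb P^*(T_n^*>x)}{\mathbb P(T_n>x)}=1+O_{\mathbb P}\Big(\frac{1+x}{\sqrt n}\Big),\qquad \mathbb ET_n\le x=o(\sqrt n).$$
By contrast, the Gaussian approximation of a squared norm is in general relatively accurate only for $x=o(n^{1/3})$; see [8].

**Remark 1.1.** Behind these results is Theorem 4.1, an analogue for Hilbert norms of the quantile inequalities of Komlós, Major and Tusnády [13]. It cannot be obtained by coupling the vectors themselves, as in [9, 20], and using the triangle inequality. Indeed, if $Y$ has $m$ independent symmetric coordinates $\pm\delta$, every coupling with the corresponding Gaussian vector $G$ has $\mathbb E\|Y-G\|^2\ge c\,m\delta^2$. Our bound for the norms does not depend on $m$.

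**Remark 1.2.** We treat all levels $\alpha\le1-\beta$, with constants depending on $\beta$ alone. The extreme lower tail is not studied, and the constants are not evaluated numerically.

Section 2 collects moment bounds and properties of Gaussian quantiles. Section 3 shows that the squared norm of a sum is smooth in its upper range, whatever the covariance. The main results are proved in Section 4, and Section 5 gives consequences and shows optimality.

## 2 Moments and Gaussian quantiles

Fix $\beta\in(0,1/2]$. Positive constants $c,K$, and those implied by $\lesssim$ and $\asymp$, depend only on $\beta$. We write $|\cdot|_p$ for the $L^p$-norm.

Let $Y$ be a random element of a separable real Hilbert space, with mean $\mu$ and covariance operator $C$. Put
$$\sigma^2=\mathbb E\|Y\|^2,\qquad \Gamma=\langle CY,Y\rangle,\qquad \tau^2=\mathbb E\Gamma=\operatorname{tr}C^2+\langle C\mu,\mu\rangle,\qquad\lambda=\|C\|_{\rm op}.$$
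Then $\lambda\le\tau\le\sigma\sqrt\lambda$. When necessary we write $\sigma(Y)$ and $\tau(Y)$. We call $Y$ a *$\delta$-sum* if $Y=\mu+\sum_j\xi_j$ with finitely many independent centred $\xi_j$ satisfying $\|\xi_j\|\le\delta$. The covariance of $\xi_j$ is denoted by $C_j$. We shall often use
$$|y-y'|\le\min\{|y^2-y'^2|/y,\ |y^2-y'^2|^{1/2}\},\qquad y,y'\ge0. \tag{1}$$

**Lemma 2.1.** *If $Y$ is a $\delta$-sum, or if $Y$ is Gaussian and $\delta=0$, then for $p\ge1$*
$$\big|\|Y\|^2-\sigma^2\big|_p\lesssim\sqrt p\,\tau+p\lambda+p\delta\sigma+p^2\delta^2, \tag{2}$$
$$\big|\|Y\|-\sigma\big|_p\lesssim\sqrt{p\lambda}+p\delta. \tag{3}$$

*Proof.* We show that each of the three terms in
$$\|Y\|^2-\sigma^2=2\sum_j\langle\mu,\xi_j\rangle+\sum_j(\|\xi_j\|^2-\mathbb E\|\xi_j\|^2)+\sum_{j\ne k}\langle\xi_j,\xi_k\rangle \tag{4}$$
obeys the bound (2). For the first two this is Bernstein's inequality.

By decoupling [18, Section 6.1], the norm of the third is at most $4|\sum_{j,k}\langle\xi_j,\xi_k'\rangle|_p$, where $(\xi'_k)$ is an independent copy. Theorem 3.2 of Giné, Latała and Zinn [10] bounds such a canonical double sum by $K(p^{1/2}a_1+pa_2+p^{3/2}a_3+p^2a_4)$. Here $a_1$ is its standard deviation, $a_2$ is the $L^2\to L^2$ norm of the array of kernels, $a_3^2$ bounds the row and column sums of conditional second moments, and $a_4$ bounds the kernels. In our case
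$$a_1\le\tau,\qquad a_2\le\lambda,\qquad a_3\le\delta\sqrt\lambda,\qquad a_4\le\delta^2.$$
This proves (2) for $\delta$-sums. The Gaussian case follows from the central limit theorem and Fatou's lemma.

If $a$ denotes the right side of (3), the right side of (2) is at most $\sigma a+a^2$. Thus (1) gives (3). ∎

**Lemma 2.2.** *Let $G$ be Gaussian with $C\ne0$, let $0<\alpha\le1-\beta$, and put*
$$r=q_\alpha(\|G\|),\qquad L=\log(e/\alpha),\qquad\gamma=\tau+\lambda\sqrt L .$$

*(a) Every orthogonal projection $\Pi$ satisfies $r^2-\sigma^2(\Pi G)+K\tau(\Pi G)\ge c\gamma\sqrt L$.*

*(b) We have $\gamma\sqrt L\lesssim r^2$ and $r\asymp\sigma+\sqrt{\lambda L}$.*

*(c) For $|y-r^2|\le c\gamma\sqrt L$, the hazard rate of $\|G\|^2$ at $y$ is $\asymp\sqrt L/\gamma$, and*
$$\mathbb P(\|G\|^2>y-u)\le Ke^{Ku\sqrt L/\gamma}\,\mathbb P(\|G\|^2>y)\qquad\text{for all }u\ge0 .$$

*Proof.* Let $Q=\|G\|^2$, so that $2\tau^2\le\operatorname{Var}Q\le4\tau^2$. Let $N$ be standard normal, define $z_0\le0$ by $\mathbb P(N\le z_0)=\beta$, and put $\kappa(z)=q_{\mathbb P(N>z)}(Q)$.

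Ehrhard's inequality [5] says that the normal quantile of the Gaussian measure of a convex set is concave under Minkowski combinations. Applied to balls, it shows that $\kappa$ is convex. We claim that the right derivative satisfies
$$\kappa'(z)\asymp\tau+\lambda(1+z_+),\qquad z\ge z_0-1. \tag{5}$$

The Carbery–Wright inequality [2] for quadratic Gaussian polynomials gives $\mathbb P(|Q-y|\le u)\lesssim(u/\tau)^{1/2}$ for all $y$. Hence $\kappa(z_0-1)-\kappa(z_0-2)\gtrsim\tau$, and $\kappa'\gtrsim\tau$ on $[z_0-1,\infty)$.

Next, $|\kappa(0)-\sigma^2|\le2\tau$, and (2) gives $\kappa(2z)-\sigma^2\lesssim\tau z+\lambda z^2$ for $z\ge1$. Since $z\kappa'(z)\le\kappa(2z)-\kappa(0)$ and $\kappa'$ increases, the upper bound in (5) follows.

Finally, write $Q=(\mu_1+\sqrt\lambda N)^2+Q'$ with $\mu_1\ge0$ and $Q'$ independent of $N$. For $z\ge2$, the event that $N>z/2$ and $Q'$ is at least its median has probability greater than $\mathbb P(N>z)$. Therefore $\kappa(z)\ge\sigma^2+\lambda z^2/4-3\tau$, and so $z\kappa'(z)\ge\lambda z^2/4-5\tau$. This completes (5).

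Now $r^2=\kappa(z)$ for some $z\ge z_0$ with $1+z_+\asymp\sqrt L$. By (5), $r^2-\kappa(z_0-1)\gtrsim\gamma\sqrt L$. Since $Q\ge\|\Pi G\|^2$, Chebyshev's inequality gives $\kappa(z_0-1)\ge\sigma^2(\Pi G)-K\tau(\Pi G)$. This proves (a).

The choices $\Pi=0$ and $\Pi=I$ give the lower bounds on $r$ in (b), and (3) gives the upper bound.

By (5), the hazard rate at $\kappa(z')$ is $\asymp(1+z'_+)/(\tau+\lambda(1+z'_+))$ for $z'\ge z_0-1$. This expression increases with $z'$. It is $\asymp\sqrt L/\gamma$ on the interval $|z'-z|\le(1+z_+)/2$, whose image under $\kappa$ contains the window in (c). Below $\kappa(z_0-1)$, the tail probability lies between $1/2$ and $1$. Part (c) follows. ∎

## 3 Smoothness of the squared norm

In this section $G,\alpha,r,L,\gamma$ are as in Lemma 2.2. For $\delta>0$ and a constant $A\ge1$, to be chosen below, let
$$s=\frac{A\sqrt L}{\gamma},\qquad U(y)=s(\|y\|^2-r^2),\qquad\varepsilon=s\delta r\sqrt L,\qquad\Psi(u)=\frac1{1+e^{-u}} .$$
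Until $A$ is chosen, no constant depends on it. We assume $s\delta r\le1$. By Lemma 2.2(b),
$$sr^2\gtrsim L,\qquad\delta r\sqrt L\le\gamma,\qquad\delta L\lesssim r. \tag{6}$$

For the bootstrap we need sums whose covariance differs slightly from that of $G$. From now on $C,\sigma,\tau,\lambda,\Gamma$ refer to the sum under discussion, while $r,L,\gamma,s$ stay fixed. A $\delta$-sum $Y$ is called *admissible* if
$$\sigma\le K_0r,\qquad\tau+\lambda\sqrt L\le K_0\gamma,\qquad r^2-\sigma^2(\Pi Y)+K_0\tau(\Pi Y)\ge\gamma\sqrt L/K_0 \tag{7}$$
for every spectral projection $\Pi$ of $C$. Put
$$D(C,C')=|\operatorname{tr}(C-C')|+\|C-C'\|_{\rm HS}.$$
We fix $K_0=K_0(\beta)$ so large that the following two statements hold.

* **(A1)** Every $\delta$-sum with the mean and covariance of $G$ is admissible.
* **(A2)** If $G$ is centred with covariance $C_G$ and $r^2\ge\operatorname{tr}C_G$, then every centred $\delta$-sum with $D(C,C_G)\le\gamma/(K_0\sqrt L)$ is admissible.

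Statement (A1) is Lemma 2.2. In (A2), only the last condition of (7) needs an argument. The trace dominates the Hilbert–Schmidt norm of a nonnegative operator, so
$$r^2-\operatorname{tr}\Pi C+\|\Pi C\|_{\rm HS}\ge r^2-\operatorname{tr}C+\|C\|_{\rm HS}\ge r^2-\sigma^2(G)+\tau(G)-D(C,C_G).$$
Since $r^2\ge\sigma^2(G)$, Lemma 2.2(a) gives $r^2-\sigma^2(G)+\tau(G)\gtrsim\gamma\sqrt L$, as required.

We record three facts about an admissible $Y$, writing $U=U(Y)$.

First, let $\Lambda=1+\|Y\|/r+\sqrt\Gamma/\gamma$. Applying (3) to $Y$ and $C^{1/2}Y$, and using (6), we get $|\Lambda|_{100L}\lesssim1$. By Hölder's inequality,
$$\mathbb E[X\Lambda^3]\lesssim(\mathbb EX)^{1-1/(2L)}\qquad\text{whenever }0\le X\le2. \tag{8}$$
The right side is $\lesssim\mathbb EX$ if $\mathbb EX\ge e^{-6L}$. Moments of order $\log(1/\alpha)$ are used in a similar spirit by Fang and Koike [6].

Second, call $Y'=Y-\xi_j+y$ a *perturbation* of $Y$ if $y$ is nonrandom and $\|y\|\le\delta$, and write $U'=U(Y')$. Adding a zero summand shows that $Y$ itself is a perturbation. We have
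$$\Psi(U'-a)\lesssim\Psi(U-a),\qquad|a|\le4L. \tag{9}$$
This is clear if $U\ge a$. Otherwise $\|Y\|\lesssim r$, so $|U'-U|\lesssim s\delta r\le1$.

Third, put $\Xi(h)=|\langle Y,h\rangle|+\langle Ch,h\rangle^{1/2}+\delta\|h\|$. Let $h_j$ be centred with covariance $C_j$ and independent of $Y$, and let $\mathbb E_h$ integrate over $h_j$ only. Then
$$|\langle Y',h\rangle|\le2\Xi(h),\qquad\Xi(h)\lesssim r\Lambda\|h\|,\qquad\sum_j\mathbb E_h\Xi(h_j)^2\le3(\Gamma+\tau^2+\delta^2\sigma^2)\lesssim\gamma^2\Lambda^2. \tag{10}$$

The next lemma takes the place of the usual eigenvalue conditions. It says that $\Gamma$ is unlikely to be small when $\|Y\|$ is near or above $r$.

**Lemma 3.1.** *There are $c_0,\eta_0>0$ such that, for admissible $Y$ and $\sqrt\varepsilon\le\eta\le\eta_0$,*
$$\mathbb P\big(\|Y\|^2\ge r^2-c_0\gamma\sqrt L,\ \Gamma\le\eta^2\gamma^2\big)\le e^{-L/\eta}.$$
*For $Y=G$ this holds for all $0<\eta\le\eta_0$.*

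*Proof.* Put $p=L/\eta$ and $\theta=\eta\gamma/\sqrt p$, and let $\Pi$ be the spectral projection of $C$ for $[0,\theta]$. From $\varepsilon\le\eta^2$ we get $p\delta r\le\eta\gamma$, and hence $p^2\delta^2\lesssim\eta^2\gamma$.

Apply (3) to $C^{1/2}\Pi Y$. Outside an event of probability $e^{-p}$,
$$\sqrt\Gamma\ge\tau(\Pi Y)-K(\sqrt p\,\theta+p\delta\sqrt\theta)\ge\tau(\Pi Y)-K'\eta\gamma .$$
This proves the assertion unless $\tau(\Pi Y)\le(K'+1)\eta\gamma$.

In the remaining case, (2) shows that $\|\Pi Y\|^2\le\sigma^2(\Pi Y)+K\gamma\sqrt{\eta L}$ outside an event of probability $e^{-p}$. If also $\Gamma\le\eta^2\gamma^2$, then $\|Y-\Pi Y\|^2\le\Gamma/\theta\le\gamma\sqrt{\eta L}$. Together with (7), this gives
$$\|Y\|^2\le r^2-\gamma\sqrt L/K_0+K\gamma\sqrt{\eta L}.$$
Take $c_0=1/(2K_0)$ and $\eta_0$ small. For $Y=G$, use the same argument with $\delta=0$. ∎

A first consequence is a comparison of Gaussian quantiles. Related bounds in the Kolmogorov distance are given in [11].

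**Lemma 3.2.** *Centred Gaussian elements $G_0,G_1$ with covariances $C^{(0)},C^{(1)}$ satisfy, for $\alpha\le1-\beta$,*
$$\big|q_\alpha(\|G_0\|^2)-q_\alpha(\|G_1\|^2)\big|\lesssim\log(e/\alpha)\,D(C^{(0)},C^{(1)}).$$

*Proof.* Order both spectra decreasingly, and let $e_k$ be the differences of corresponding eigenvalues. By the Hoffman–Wielandt inequality,
$$D_0:=\Big|\sum e_k\Big|+\Big(\sum e_k^2\Big)^{1/2}\le D(C^{(0)},C^{(1)}).$$
By truncation, it suffices to prove the bound with $D_0$ for finitely many eigenvalues. Discard indices at which both eigenvalues vanish, and interpolate linearly. For $0<\theta<1$ we obtain $Q_\theta=\sum\lambda_kN_k^2$, with all $\lambda_k>0$ and independent standard normal $N_k$. Its derivative in $\theta$ is $\dot Q=\sum e_kN_k^2$. Let $r,\sigma,\gamma$ and $\Gamma=\sum\lambda_k^2N_k^2$ belong to $Q_\theta$.

The vector field $(\lambda_kN_k/(2\Gamma))_k$ has inner product $1$ with $\nabla Q_\theta$. For a smooth step function $g$ vanishing near $0$, Gaussian integration by parts along this field gives $\mathbb E[g'(Q_\theta)\dot Q]=\mathbb E[g(Q_\theta)H]$, where
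$$H=\dot Q\Big(\frac{Q_\theta-\sigma^2}{2\Gamma}+\frac{\sum\lambda_k^3N_k^2}{\Gamma^2}\Big)-\frac{\sum e_k\lambda_kN_k^2}{\Gamma}.$$
Hence $\partial_\theta\mathbb P(Q_\theta>y)=\mathbb E[H\mathbf 1\{Q_\theta>y\}]$ for $y>0$. Moreover,
$$|H|\le|\dot Q|\,\frac{|Q_\theta-\sigma^2|+\lambda}{\Gamma}+\Big(\frac{\sum e_k^2N_k^2}{\Gamma}\Big)^{1/2}.$$
By Lemma 2.1, the $L^{6L}$-norms of $\dot Q$, $Q_\theta-\sigma^2$ and $(\sum e_k^2N_k^2)^{1/2}$ are $\lesssim LD_0$, $\gamma\sqrt L$ and $\sqrt LD_0$, respectively. By Lemma 3.1, that of $\Gamma^{-1}\mathbf 1\{Q_\theta>r^2\}$ is $\lesssim\gamma^{-2}$. Hölder's inequality now gives
$$\big|\mathbb E[H\mathbf 1\{Q_\theta>r^2\}]\big|\lesssim\alpha LD_0\sqrt L/\gamma .$$
The density of $Q_\theta$ at $r^2$ is $\asymp\alpha\sqrt L/\gamma$ by Lemma 2.2(c). Thus $|\partial_\theta q_\alpha(Q_\theta)|\lesssim LD_0$. Integrate over $\theta$, using the continuity of the quantile at the endpoints. ∎

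**Lemma 3.3.** *Let $A$ be sufficiently large and $\varepsilon$ sufficiently small. If $Y$ is admissible and $M:=\mathbb E\Psi(U)\ge e^{-6L}$, then $\mathbb P(U>0)\ge M/2$.*

*Proof.* We use exchangeable pairs, as in Stein's method. Let $Q=\|Y\|^2$, and let $Q_j,U_j$ be the values of $Q,U$ after $\xi_j$ is replaced by an independent copy $\xi_j'$. Then
$$\sum_j\mathbb E(Q-Q_j)(\Psi(U)-\Psi(U_j))=2\,\mathbb E[\Psi(U)\,O], \tag{11}$$
where $O$ is the right side of (4) with its last term doubled. The proof of Lemma 2.1 and (6) give $|O|_{2L}\lesssim\gamma\sqrt L$. By Hölder's inequality, (11) is $\lesssim\gamma\sqrt LM$.

All products on the left of (11) are nonnegative. Put $\eta=\min(\eta_0,1/20)$ and
$$\mathcal E=\{|Q-r^2|\le c_0\gamma\sqrt L,\ \Gamma>\eta^2\gamma^2\}.$$
On $\mathcal E$ we have $|U-U_j|\le1$, so the $j$th product is at least $e^{-1}s\Psi'(U)(Q-Q_j)^2$. Given the original summands, $Q_j$ is a constant plus $2\langle Y,\xi'_j\rangle$ plus a term bounded by $3\delta\|\xi_j'\|$. The conditional variances of the $Q_j$ therefore sum to at least $2\Gamma-9\delta^2\sigma^2$. Since $\delta\sigma\lesssim\varepsilon\gamma$, this is at least $\eta^2\gamma^2$ on $\mathcal E$. It follows that $\mathbb E[\Psi'(U)\mathbf 1_{\mathcal E}]\le KM/A$.

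If $c_0A\ge20$, then $\Psi'(u)\le e^{-|u|}$ and Lemma 3.1 bound the contribution of $\mathcal E^c$ by $2e^{-20L}$. Thus $\mathbb E\Psi'(U)\le M/4$ for large $A$. Since $\Psi\le\mathbf 1_{(0,\infty)}+2\Psi'$, the lemma follows. ∎

We now fix $A=A(\beta)\ge\max(K_0,20/c_0)$ as in Lemma 3.3. By Lemma 2.2(c), we may take it so large that $\bar F(a)=\mathbb P(U(G)>a)$ satisfies
$$c_1\le-(\log\bar F)'(a)\le\tfrac12,\qquad\bar F(a-u)\le Ke^{u/2}\bar F(a)\qquad(|a|\le4L,\ u\ge0) \tag{12}$$
for some $c_1=c_1(\beta)>0$. Note that $\bar F(0)=\alpha$. Integrating against $\Psi'$ gives
$$e^{-3L}\le\tfrac12\bar F(a)\le\mathbb E\Psi(U(G)-a)\lesssim\bar F(a),\qquad|a|\le4L. \tag{13}$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let $f_t(u)=\chi(u)e^{\mathrm itu}$. The following lemma localizes a classical device for $U$-statistics [1], in which a small block of summands provides the oscillation and its quadratic part is expanded.

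**Lemma 3.4.** *There is $c_*\in(0,1]$ with the following property. Let $Y'$ be a perturbation of an admissible $Y$, let $|t|\le t_*:=c_*/\varepsilon$, and let $i,k\in\{0,1,2,3\}$. Then for every nonrandom $h$,*
$$\big|\mathbb E\big[f_t^{(i)}(U')\langle Y',h\rangle^k\big]\big|\lesssim(1+|t|)^{-2}\,\mathbb E\big[(\Psi(U)+e^{-6L})\,\Xi(h)^k\big]. \tag{14}$$

*Proof.* For bounded $t$, use $|f_t^{(i)}|\lesssim\Psi$, (9) and (10). By conjugation we may therefore assume that $t$ exceeds a large constant. Then $\varepsilon\le1/t$ is small. By Leibniz' rule it suffices to prove (14) with $g(u)e^{\mathrm itu}$ in place of $f_t^{(i)}(u)$ and $t^{-5}$ in place of $(1+|t|)^{-2}$, where $g$ is one of $\chi,\chi',\chi'',\chi'''$.

Let $C'=C-C_j$ be the covariance of $Y'$, and put $\Gamma'=\langle C'Y',Y'\rangle$. Then
$$|\sqrt{\Gamma'}-\sqrt\Gamma|\le\delta\|Y'\|+2\delta\sqrt\lambda. \tag{15}$$

*Step 1: a random block.* Form a set $J$ by including each index other than $j$, independently of everything else, with probability
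$$\rho=t^{-3/2}(s\gamma)^{-2}\le t^{-3/2}/L.$$
Put $B=\sum_{l\in J}\xi_l$, $X=Y'-B$ and $C_J=\sum_{l\in J}C_l$. Let $\mathcal F$ be generated by $J$ and the summands outside $J$. We have $U'=U_0+S+R$, where $U_0$ is $\mathcal F$-measurable and
$$U_0=U(X)+s\rho\operatorname{tr}C',\qquad S=2s\langle X,B\rangle,\qquad R=s(\|B\|^2-\rho\operatorname{tr}C').$$
Given $\mathcal F$, the variable $S$ is a sum of independent centred terms bounded by $\omega=2s\delta\|X\|$, with variance $v^2=4s^2\langle C_JX,X\rangle$.

Let $p=100L$. Unconditionally, $B$ is a centred $\delta$-sum with covariance $\rho C'$. By (2) and (6),
$$|R|_p\lesssim s\rho\gamma\sqrt L+sL\delta r\sqrt\rho+sL^2\delta^2\lesssim t^{-3/2}+\varepsilon t^{-3/4}+\varepsilon^2\lesssim t^{-3/2}.$$
Given $Y'$, the variable $\langle C_JY',Y'\rangle$ is a sum of independent terms in $[0,\delta^2\|Y'\|^2]$, with mean $\rho\Gamma'$. Its conditional $L^p$-norm is thus $\lesssim\rho\Gamma'+p\delta^2\|Y'\|^2$. Since $X=\mathbb E[Y'|\mathcal F]$, Jensen's inequality, (15) and $|\Lambda|_p\lesssim1$ give
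$$|v+\omega|_p\lesssim s\gamma\sqrt\rho+s\delta r\sqrt L\lesssim t^{-3/4}.$$
Define the $\mathcal F$-measurable event
$$\mathcal E_1=\big\{v+\omega\le t^{-5/8},\ \ \mathbb E[R^{64}|\mathcal F]^{1/64}\le t^{-11/8}\big\}.$$
Markov's inequality yields
$$\mathbb P(\mathcal E_1^c)+\mathbb P(|R|>1)\lesssim(Kt^{-1/8})^{100L}\lesssim t^{-10}e^{-12L}. \tag{16}$$
On $\mathcal E_1$ we have $\mathbb P(|S+R|>1\,|\,\mathcal F)\le1/4$.

*Step 2: the variance is not too small.* Let $\mathcal E_2=\mathcal E_1\cap\{|U_0|\le2,\ v<t^{-7/8}\}$. The diagonal and off-diagonal parts of $\|B\|^2$ are conditionally uncorrelated. Hence, on $\mathcal E_1$,
$$s^2\operatorname{tr}C_J^2\le\mathbb E[R^2|\mathcal F]+s^2\delta^2\sigma^2\lesssim t^{-2}.$$
On $\mathcal E_2$ it follows that
$$\mathbb E[\langle C_JY',Y'\rangle|\mathcal F]=\frac{v^2}{4s^2}+\operatorname{tr}C_J^2\le\tfrac12\rho\gamma^2t^{-1/4}.$$
By the conditional Markov inequality,
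$$\mathbb P(\mathcal E_2)\le2\,\mathbb P\big(|U'|\le3,\ \langle C_JY',Y'\rangle\le2\rho\gamma^2t^{-1/4}\big).$$
On the last event, $\|Y'\|\lesssim r$ and $|U|\le4$. We split it into two parts.

If $\Gamma'\le4\gamma^2t^{-1/4}$, then (15) gives $\sqrt\Gamma\le3\gamma t^{-1/8}$. By Lemma 3.1, this part has probability at most $\exp(-Lt^{1/8}/3)$.

Otherwise $\langle C_JY',Y'\rangle$ is below half its mean given $Y'$. Chernoff's inequality bounds the conditional probability of this by
$$\exp\Big(-\frac{\rho\Gamma'}{8\delta^2\|Y'\|^2}\Big)\le\exp(-cLt^{-7/4}\varepsilon^{-2})\le\exp(-cLt^{1/4}).$$

So $\mathbb P(\mathcal E_2)$ also obeys the last bound in (16). Bernstein's inequality gives $|\langle Y',h\rangle|_6\lesssim\mathbb E\Xi(h)$. By Cauchy–Schwarz, the integral of $|\langle Y',h\rangle|^k$ over $\mathcal E_1^c\cup\mathcal E_2\cup\{|R|>1\}$ is therefore
$$\lesssim t^{-5}e^{-6L}\,\mathbb E\Xi(h)^k. \tag{17}$$

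*Step 3: expansion.* We work conditionally on $\mathcal F$, on $\mathcal E_1\setminus\mathcal E_2$. Write
$$g(U')e^{\mathrm itU'}=e^{\mathrm itU_0}e^{\mathrm itS}F(S,R),\qquad F(S,R)=g(U_0+S+R)e^{\mathrm itR}.$$
Let $F_0$ be the Taylor polynomial of $F$ of degree $15$ at $(0,0)$. It vanishes identically if $|U_0|>2$. We have
$$|F-F_0|\lesssim\Psi(U_0)e^{|S|}(|S|+t|R|)^{16}+\mathbf 1\{|R|>1\}. \tag{18}$$
For $|U_0|\le2$ this is Taylor's theorem. For $|U_0|>2$, note in addition that $F$ is bounded, and that $F\ne0$ and $|R|\le1$ force $\Psi(U_0)e^{|S|}\gtrsim1$.

Define $\Xi_0$ like $\Xi(h)$, with $X$ in place of $Y$. By Bernstein's inequality, conditionally,
$$|\langle Y',h\rangle|_{12}\lesssim\Xi_0,\qquad |S|_{64}\lesssim t^{-5/8},\qquad |e^{|S|}|_4\lesssim1.$$
Also $|tR|_{64}\le t^{-3/8}$. Hence the first term of (18) contributes $\lesssim t^{-6}\Psi(U_0)\Xi_0^k$. The second is covered by (17).

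It remains to treat $F_0$ when $|U_0|\le2$. The product $F_0(S,R)\langle Y',h\rangle^k$ has $L^2$-norm $\lesssim\Xi_0^k$. It is a sum of functions, each depending on at most $33$ of the $\xi_l$, $l\in J$. On the other hand, $e^{\mathrm itS}$ is a product of independent factors of modulus one. Let $v_l$ be their variances. In the Hoeffding decomposition of this product, the terms of order at most $33$ have total squared norm
$$\sum_{I\subset J,\ |I|\le33}\ \prod_{l\in I}v_l\prod_{l\in J\setminus I}(1-v_l)\le2^{33}\prod_{l\in J}(1-v_l/2).$$
Since $|U_0|\le2$, we have $\|X\|\lesssim r$, so $t\omega\le1$ if $c_*$ is small. Therefore $\sum v_l\gtrsim t^2v^2\ge t^{1/4}$. By orthogonality, $F_0$ contributes $\lesssim\exp(-ct^{1/4})\Psi(U_0)\Xi_0^k$.

Finally, with conditional probability at least $1/2$, both $|S+R|\le1$ and $|\langle B,h\rangle|\le2\langle Ch,h\rangle^{1/2}$. In view of (9),
$$\Psi(U_0)\Xi_0^k\lesssim\mathbb E[\Psi(U)\Xi(h)^k\,|\,\mathcal F].$$
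Taking expectations completes the proof. ∎

To pass to indicator functions, assume $t_*\ge1$ and $|a|\le1$. Selberg's construction [17] gives continuous integrable functions $k^-\le\mathbf 1_{(a,2]}\le k^+$ with Fourier transforms supported in $[-t_*,t_*]$ and $\int(k^+-k^-)=4\pi/t_*$. Put $\chi_0=(1-\chi)\mathbf 1_{(0,\infty)}$ and $g^\pm=\chi_0+\chi k^\pm$. Then
$$g^-\le\mathbf 1_{(a,\infty)}\le g^+,\qquad g^\pm=\chi_0+\int_{-t_*}^{t_*}c^\pm(t)f_t\,dt,\qquad|c^\pm|\lesssim1,\quad|c^+-c^-|\lesssim\varepsilon. \tag{19}$$
For admissible $Y$, Lemma 3.4 with $i=k=0$ gives
$$\mathbb E(g^+-g^-)(U)\lesssim\varepsilon\,(\mathbb E\Psi(U)+e^{-6L}). \tag{20}$$
By (9) and (10), the bound (14) also holds for $\Psi$ and $\chi_0$ in place of $f_t$, without the factor $(1+|t|)^{-2}$.

## 4 Finite-sample results

We begin with the general quantile inequality.

**Theorem 4.1.** *Let $Y$ be a $\delta$-sum in a separable real Hilbert space, and let $G$ be Gaussian with the same mean and covariance. Then*
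$$\big|q_\alpha(\|Y\|)-q_\alpha(\|G\|)\big|\le K\delta\log(e/\alpha),\qquad0<\alpha\le1-\beta,$$
*where $K$ depends only on $\beta$.*

*Proof.* We may assume $C\ne0$ and, after doubling $\delta$, that $Y$ is a $(\delta/2)$-sum. In the notation of Section 3, put
$$\Delta=\varepsilon\sqrt L=s\delta rL.$$
By (1), the assertion follows whenever $|q_\alpha(U(Y))|\lesssim\Delta$.

Suppose first that $\Delta/L=s\delta r$ is small, so that Section 3 applies. We connect $Y$ to $G$ by a form of Lindeberg's method in which all summands stay bounded. Let $Y_0=Y$. Obtain $Y_{m+1}$ from $Y_m$ by replacing each summand $\xi$ by the two summands $\xi'/\sqrt2$ and $\xi''/\sqrt2$, where $\xi',\xi''$ are independent copies. By the central limit theorem, $Y_m$ converges in law to $G$.

For $m\le\theta\le m+1$, obtain $Y_\theta$ by replacing each summand $\xi$ of $Y_m$, independently with probability $\theta-m$, by $(\xi'+\xi'')/\sqrt2$. Then $Y_\theta$ is a $2^{-m/2}\delta$-sum with the mean and covariance of $G$. It is admissible by (A1).

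For smooth $f$, the derivative $\partial_\theta\mathbb Ef(U(Y_\theta))$ is a sum over $j$ of differences between the two possible laws of the $j$th summand. Both laws have mean zero and covariance $C_j$, so the Taylor terms up to order two cancel. The remainders are weighted integrals over $u\in[0,1]$ of
$$\mathbb E\big[8s^3f'''(U')\langle Y',h_j\rangle^3+12s^2f''(U')\langle Y',h_j\rangle\|h_j\|^2\big]. \tag{21}$$
Here $h_j$ has one of the two laws and is independent of $Y_\theta$, and $Y'$ is $Y_\theta$ with its $j$th summand replaced by $uh_j$. Given $h_j$, this is a perturbation. By (10) and Cauchy–Schwarz,
$$\sum_j\mathbb E_h\big[s^3\Xi(h_j)^3+s^2\Xi(h_j)\|h_j\|^2\big]\lesssim2^{-m/2}\delta r(s^3\gamma^2+s^2\gamma)\Lambda^3\lesssim2^{-m/2}\Delta\Lambda^3. \tag{22}$$

Let $M_\theta(a)=\mathbb E\Psi(U(Y_\theta)-a)$, where $|a|\le4L$. Since $|\Psi''|,|\Psi'''|\lesssim\Psi$, relations (8)–(10), (21) and (22) give
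$$|\partial_\theta M_\theta(a)|\lesssim2^{-m/2}\Delta\,M_\theta(a)^{1-1/(2L)}.$$
Thus $M_\theta(a)^{1/(2L)}$ varies by at most $K\Delta/L$ over $0\le\theta<\infty$. By (13), its limit is at least $e^{-3/2}$. As $\Delta/L$ is small, we conclude that
$$\Big|\log\frac{M_\theta(a)}{\bar F(a)}\Big|\lesssim1+\Delta,\qquad M_\theta(a)\ge e^{-6L}\qquad(\theta\ge0,\ |a|\le4L). \tag{23}$$

We now distinguish three cases, choosing first $c_2$ and then $c_3$ sufficiently small.

*Case 1: $\Delta\le c_2$.* By (23), $M_\theta(0)+e^{-6L}\lesssim\alpha$ for all $\theta$. Apply Lemma 3.4 to (21), use (22) and (8), and integrate over $\theta$. This gives
$$|\mathbb Ef_t(U(Y))-\mathbb Ef_t(U(G))|\lesssim(1+|t|)^{-2}\Delta\alpha,\qquad|t|\le t_*.$$
For $\chi_0$, the same argument gives the bound $K\Delta\alpha$. By (19) and (20),
$$|\mathbb P(U(Y)>a)-\bar F(a)|\lesssim\Delta\alpha,\qquad|a|\le1.$$
By (12), $\bar F(a)\le\alpha e^{-c_1a}$ and $\bar F(-a)\ge\alpha e^{c_1a}$ for $0\le a\le1$. Taking $a$ to be a large multiple of $\Delta$ shows that $|q_\alpha(U(Y))|\lesssim\Delta$.

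*Case 2: $c_2<\Delta\le c_3L$.* By (23), there is $E$ with $1\le E\lesssim\Delta$ such that $e^{-E}\le M_0/\bar F\le e^E$ on $[-4L,4L]$. Put $a=2E/c_1$ and $u=8E$. Then $a+u\le4L$ if $c_3$ is small. By (12),
$$\mathbb P(U(Y)>a)\le2M_0(a)\le2e^{-E}\alpha<\alpha.$$
Since $\Psi(y)\le\mathbf 1\{y>-u\}+2e^{-u}\Psi(y+u)$ for all $y$, we also have
$$\mathbb P(U(Y)>-a-u)\ge M_0(-a)-2e^{-u}M_0(-a-u)\ge\bar F(-a)(e^{-E}-2e^{-3E})>\alpha,$$
where the last step uses $\bar F(-a)\ge\alpha e^{2E}$. Again $|q_\alpha(U(Y))|\lesssim\Delta$.

*Case 3: $\Delta>c_3L$.* Now $\gamma\sqrt L\lesssim\delta rL$. Apply Markov's inequality to (2) with $p=L$, noting that $(e/\beta)^{-L}<\min(\alpha,\beta)$ and $\sigma\lesssim r$. Both $q_\alpha(\|Y\|^2)$ and $r^2$ then lie within $K(\delta Lr+\delta^2L^2)$ of $\sigma^2$. The assertion follows from (1). ∎

We return to the test. Let $G_n$ be Gaussian in $\mathbb H$ with mean $\sqrt n\,\mathbb E\ell(Z)$ and with the covariance of $\ell(Z)$. Under $H_0$, it has the same law as $V$.

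**Theorem 4.2.** *There is $K$, depending only on $\beta$, such that the following holds for all $n,d,w$ and every law of $Z$.*

*(a) For all $0<\alpha\le1-\beta$,*
$$\big|q_\alpha(\sqrt{T_n})-q_\alpha(\|G_n\|)\big|\le K\,\frac{b\log(e/\alpha)}{\sqrt n}.$$

*(b) There is a function $K_n$ of the data with $\mathbb E\exp(K_n^2/K^2)\le2$ such that, almost surely, for all $0<\alpha\le1-\beta$,*
$$\big|q^*_\alpha(\sqrt{T^*_n})-q_\alpha(\|V\|)\big|\le K_n\,\frac{b\log(e/\alpha)}{\sqrt n}.$$

*Proof.* Put $\delta=2b/\sqrt n$. Part (a) is Theorem 4.1 for $n^{-1/2}\sum_j\ell(Z_j)$.

For (b), let $\xi_j=n^{-1/2}\ell(e^{\mathrm i\Phi_j}Z_j)$ and $Y=\sum_j\xi_j$. Since $e^{\mathrm i(\Phi_j+\vartheta)}$ and $e^{\mathrm i\Phi_j}$ have the same law, $\mathbb E^*\xi_j=0$. So $Y$ is a centred $(\delta/2)$-sum, both conditionally and unconditionally.

Let $C$ be the covariance of $V$ and $\sigma^2=\operatorname{tr}C$. We may assume $\sigma>0$. The conditional covariance of $Y$ is $\hat C=\sum_j\hat C_j$, with independent terms satisfying $\operatorname{tr}\hat C_j\le\delta^2$, and $\mathbb E\hat C=C$. Put $D=D(\hat C,C)$.

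Regard $(\hat C-C,\operatorname{tr}(\hat C-C))$ as an element of the direct sum of the Hilbert–Schmidt operators and $\mathbb R$. It is a centred $3\delta^2$-sum with second moment at most $2\delta^2\sigma^2$. By (3),
$$|D|_p\lesssim\sqrt p\,\delta\sigma+p\delta^2,\qquad p\ge1. \tag{24}$$
Apply Theorem 4.1 conditionally, and then Lemma 3.2, (1) and Lemma 2.2(b). The left side of (b) is at most
$$K\log(e/\alpha)\big(\delta+\min\{D/\sigma,\sqrt D\}\big).$$
By (24), the minimum has $L^p$-norm $\lesssim\sqrt p\,\delta$: use its first entry if $\sigma\ge\sqrt p\,\delta$, and its second otherwise. This growth of moments gives the stated exponential bound. ∎

The last theorem of this section compares the conditional and unconditional laws of $T_n^*$. Under $H_0$, the unconditional law is exactly that of $T_n$. Under an alternative, it is the null law of the statistic for samples from $e^{\mathrm i\Phi}Z$.

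**Theorem 4.3.** *Let $C\ne0$ be the covariance of $V$, let $x\ge\operatorname{tr}C$, and put*
$$\nu_n=b\Big(\frac{\operatorname{tr}C}{n\operatorname{tr}C^2}\Big)^{1/2},\qquad L=\log\frac e{\mathbb P(\|V\|^2>x)}.$$
*There are absolute constants $c,K$ such that $\nu_nL\le c$ implies*
$$\Big|\frac{\mathbb P^*(T_n^*>x)}{\mathbb P(T_n^*>x)}-1\Big|_2\le K\nu_nL .$$

*Proof.* We keep the notation of the preceding proof and apply Section 3 with $G=V$ and $r^2=x$. The convexity of $\kappa$ in the proof of Lemma 2.2 gives $\kappa(0)\le\mathbb E\kappa(N)=\operatorname{tr}C\le x$. Thus we may take $\beta=1/2$.

Lemma 2.2(b) and $\tau\le\sigma\sqrt\lambda$ give $r/\gamma\lesssim\sigma/\tau$. Hence $\varepsilon\lesssim\nu_nL$ is small. Put $M=\mathbb E\Psi(U)$. By (23) and Lemma 3.3,
$$e^{-6L}\le M\le2\,\mathbb P(T_n^*>x). \tag{25}$$

Let $f$ be $\Psi$, $\chi_0$, or $f_t$ with $|t|\le t_*$. Put $\omega_f=1$ in the first two cases and $\omega_f=(1+|t|)^{-2}$ in the third, so that $\omega_f\gtrsim\varepsilon^2$. Let
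$$m_f=\mathbb E^*f(U),\qquad d_j=m_f-\mathbb E^*f(U(Y-\xi_j)).$$
The subtracted term does not depend on $Z_j$. The Efron–Stein inequality therefore gives $\operatorname{Var}m_f\le\mathbb E\sum_j|d_j|^2$. Let $h_j$ be a conditionally independent copy of $\xi_j$. Since $\mathbb E^*h_j=0$, Taylor's formula with $Y'=Y-\xi_j+uh_j$ yields
$$d_j=\int_0^1(1-u)\,\mathbb E^*\big[4s^2f''(U')\langle Y',h_j\rangle^2+2sf'(U')\|h_j\|^2\big]\,du. \tag{26}$$

On $\{sD\le1\}$, the sum $Y$ is conditionally admissible by (A2). By (10),
$$\Big(\sum_j\big(\mathbb E_h[s^2\Xi(h_j)^2+s\|h_j\|^2]\big)^2\Big)^{1/2}\lesssim s^2\delta r\gamma\Lambda^2+s\delta r\lesssim\varepsilon\Lambda^2 .$$
Insert (14) into (26), and apply Minkowski's inequality and (8). On this event we obtain
$$\sum_j|d_j|^2\lesssim\omega_f^2\varepsilon^2(m_\Psi+e^{-6L})^2.$$

On $\{sD>1\}$, use $|f'|,|f''|\lesssim\omega_f^{-1}$ and
$$\mathbb E^*\langle Y',h_j\rangle^2\le(\|\hat C\|_{\rm op}+\delta^2)\operatorname{tr}\hat C_j.$$
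Here $s\delta^2\lesssim1$, $s\|\hat C\|_{\rm op}\lesssim sD$ and $\operatorname{tr}\hat C\lesssim r^2sD$. Therefore (26) gives $\sum_j|d_j|^2\lesssim\omega_f^{-2}\varepsilon^2(sD)^3$. By (24) and (6), $|sD|_{20L}\lesssim\varepsilon$, so
$$\mathbb E\big[(sD)^3\mathbf 1\{sD>1\}\big]\le(K\varepsilon)^{20L}\lesssim\varepsilon^8e^{-12L}\lesssim\omega_f^4e^{-12L}.$$

Combining the two events and using (25), we get
$$|m_f-\mathbb Em_f|_2\lesssim\omega_f\,\varepsilon\,(|m_\Psi|_2+M).$$
For $f=\Psi$ and small $\varepsilon$, this implies $|m_\Psi|_2\le2M$. Hence $|m_f-\mathbb Em_f|_2\lesssim\omega_f\varepsilon M$ for every $f$ considered.

Now take $a=0$ in (19) and integrate over $t$. The variables $\mathbb E^*g^\pm(U)$ have standard deviation $\lesssim\varepsilon M$. By (20), their means differ by $\lesssim\varepsilon M$. They enclose $\mathbb P^*(T_n^*>x)$, and their means enclose $\mathbb P(T_n^*>x)$. It follows that
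$$\big|\mathbb P^*(T_n^*>x)-\mathbb P(T_n^*>x)\big|_2\lesssim\varepsilon M,$$
and (25) completes the proof. ∎

## 5 Consequences and optimality

Fix $d$, $w$ and the law of $Z$. By the Borel–Cantelli lemma, $K_n=O(\sqrt{\log n})$ almost surely. Since $\beta$ is arbitrary, Theorem 4.2 implies the limit theorems of [12] for $T_n$ and $T_n^*$ under $H_0$, and it extends the bootstrap limit to alternatives. If $v=\mathbb E\ell(Z)\ne0$, then $\|G_n\|-\sqrt n\|v\|$ has a normal limit, so part (a) also gives their Theorem 4.5.

Moreover, $\mathbb P(\|V\|^2>x)\ge\mathbb P(\lambda N^2>x)$, where $\lambda$ is the largest eigenvalue of the covariance of $V$. Thus $L=O(1+x)$ in Theorem 4.3, which gives the relative error stated in the introduction.

The bounds also describe the power in finite samples.

**Corollary 5.1.** *Let $\alpha\le1-\beta$, $r=q_\alpha(\|V\|)$ and $h=Kb\log(e/\alpha)/\sqrt n$, with $K=K(\beta)$ sufficiently large. For all $n,d,w$ and every law of $Z$,*
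$$\mathbb P(\|G_n\|>r+h)-3\beta\le\mathbb P\big(T_n>q^*_\alpha(T_n^*)\big)\le\mathbb P(\|G_n\|>r-h)+3\beta .$$

*Proof.* By Theorem 4.2(b), $q^*_\alpha(\sqrt{T_n^*})$ is within $h/2$ of $r$, except with probability $\beta$. By Theorem 4.2(a), the quantile coupling of $\sqrt{T_n}$ and $\|G_n\|$ has error at most $h/2$, except with probability $2\beta$. ∎

Finally, the order of both bounds in Theorem 4.2 cannot be improved, even under $H_0$ with $d$ and $w$ fixed.

**Theorem 5.2.** *For each $d$ and $w$ there is $c=c(d,w)>0$ with the following property. Whenever $\alpha\le1/2$ and $L=\log(e/\alpha)\le n$, some circularly symmetric law satisfies*
$$\big|q_\alpha(\sqrt{T_n})-q_\alpha(\|V\|)\big|\ge\frac{cL}{\sqrt n},\qquad
\mathbb P\Big(\big|q^*_\alpha(\sqrt{T^*_n})-q_\alpha(\|V\|)\big|\ge\frac{cL}{\sqrt n}\Big)\ge\frac12 .$$

*Proof.* In this proof constants may depend on $d$ and $w$. Fix $z_0\ne0$, and note that $\ell(z_0)\ne0=\ell(0)$. For small $a>0$, let $Z$ be uniform on the circle $\{e^{\mathrm i\vartheta}z_0\}$ with probability $aL/n$, and let $Z=0$ otherwise. The covariance of $V$ is $aL/n$ times a fixed nonzero operator. By Lemma 2.2(b),
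$$q_\alpha(\|V\|)\asymp\sqrt a\,L/\sqrt n, \tag{27}$$
with constants independent of $a$.

With probability at least $1/2$, at most $2aL$ observations are nonzero. Then $\sqrt{T_n^*}\le2abL/\sqrt n$. For every sufficiently small fixed $a$, comparison with (27) proves the second assertion.

By continuity, there is an arc of the circle, of relative length $\pi_0>0$, on which $\langle\ell(z),\ell(z_0)\rangle\ge\|\ell(z_0)\|^2/2$. Suppose that $L\ge a^{-1/4}$, and put $k=\lceil a^{1/4}L\rceil\le2a^{1/4}L$. For small $a$, the event that $k$ observations lie in the arc and all others vanish has probability at least
$$(aL\pi_0/k)^ke^{-2aL}\ge e^{-L/2}>\alpha.$$
On this event $\sqrt{T_n}\gtrsim a^{1/4}L/\sqrt n$. Hence $q_\alpha(\sqrt{T_n})\ge2q_\alpha(\|V\|)$ once $a$ is fixed at a sufficiently small value $a_0$.

If instead $L<a_0^{-1/4}$, take $a=\min\{a_0,\exp(-2a_0^{-1/4})\}$. Then $\mathbb P(T_n>0)\le aL\le\alpha$, so $q_\alpha(\sqrt{T_n})=0$. In both cases (27) gives the first assertion. ∎
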